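# THE INSTANCE-WISE PRICE OF A BROKEN SYMMETRY, VIA A FREIMAN THEOREM FOR ROTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Physical laws are often symmetric while the quantities we predict are not. A common remedy supplies a few context vectors, such as the direction of gravity, and keeps the subgroup that fixes them. It is natural to ask whether other departures from symmetry could be learned more cheaply. We answer this question for each target separately. For every square-integrable target, every sample size $n$ and every noise level $\sigma$, an $SO(p)$-equivariant learner has risk at least a universal multiple of $\min_k\{\rho_k^2+\sigma^2kp/n\}$, where $\rho_k$ is the error of the best approximation with $k$ context vectors. The proof rests on a Freiman theorem with dimension-free constants: a symmetric distribution on $SO(p)$ with entropic doubling $\Delta\ge1$ is invariant, up to entropy $O(\Delta)$, under a copy of $SO(p-O(\Delta/p))$. This holds however concentrated the distribution is. We extend the statistical result to every compact connected Lie group $G$. For linear or bounded targets with Lipschitz orbits, the best possible risk is, up to a logarithm, the smallest sum of the squared departure from a subgroup $H$ and the variance $\sigma^2\dim(G/H)/n$.

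## 1 INTRODUCTION

Symmetry lets one labeled example stand in for many. A learner that has no preferred coordinate frame benefits from this, but it must infer from data every feature of the target that does prefer a frame. Sometimes this is cheap. If gravity is the only asymmetry in a system, the learner has to locate a single direction. Other asymmetries may be high-frequency, spread over many directions, or unrelated to any subgroup. Which departures can be learned from limited labels, and what does each one cost?

Existing work gives sufficient conditions and worst-case answers. Projection reduces variance when a symmetry is exact (Elesedy & Zaidi, 2021). Soft constraints and learned order parameters accommodate departures (Finzi et al., 2021; Smidt et al., 2021; Petrache & Trivedi, 2023). Anonymous (2027) determines the minimax rate in linear regression when the departure lies in a ball. That paper motivates departures by a fixed context, but its rate treats all departures of a given norm alike. Lower bounds for equivariant algorithms, in turn, concern particular targets or particular training methods (Ng, 2004; Li et al., 2021; Abbe & Boix-Adserà, 2022).

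In this paper, we show that the fixed context is essentially the only possibility. Whenever an equivariant learner predicts a target accurately, the target is approximately equivariant under a subgroup, and the learner pays for every dimension of the group that has been broken. The subgroup is a conclusion of the theorem and is not assumed.

Our contributions are as follows:

(1) For rotations, we prove a bias–variance lower bound for every target, at every sample size and noise level, with a universal constant and no regularity assumption (Theorem 1).

(2) We prove an entropic Freiman theorem for $SO(p)$ with linear bounds that depend neither on $p$ nor on the entropy of the distribution (Theorem 2).

(3) For all compact connected Lie groups, we extract a residual subgroup from the entropy of an orbit (Theorem 3) and determine the instance-wise risk up to a logarithm (Theorem 4).

## 2 PRELIMINARIES

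Let $G$ be a compact connected Lie group with Haar probability measure $\mu$. It acts on the inputs, preserving their distribution $P$, and on the outputs through $\psi:G\to O(q)$. Predictors in $L^2(P;\mathbb R^q)$ transform by
$$(U_gf)(x)=\psi(g)f(g^{-1}x).$$
We assume that this space is separable and that $g\mapsto U_gf$ is continuous. For a closed subgroup $H$ with Haar measure $\mu_H$, the operator $P_H=\int U_h\,d\mu_H(h)$ projects onto the $H$-equivariant predictors.

We observe $n\geq1$ independent pairs
$$x_i\sim P,\qquad y_i=f(x_i)+\xi_i,\qquad \xi_i\sim N(0,\sigma^2I_q),$$
with noise independent of the inputs, and write $\tau=\sigma^2/n>0$. The linear model of Anonymous (2027) is the case of standard Gaussian inputs, an orthogonal input action, and $f(x)=\Theta x$.

A learner is *equivariant* if transforming the training pairs by $g$ transforms the law of its output by $U_g$. Examples are ridge regression, projected shrinkage, and, for rotations and scalar outputs, gradient descent on fully connected networks with Gaussian initialization. Define
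$$\mathfrak R_n(f)=\inf_{\hat f}\ \sup_{g\in G}\ \mathbb E_{U_gf}\|\hat f-U_gf\|^2 ,$$
where the infimum includes randomized estimators. An equivariant learner has constant risk along the orbit of $f$. Conversely, a Haar-random change of frame makes any learner equivariant. Hence $\mathfrak R_n(f)$ is the infimal risk at $f$ among equivariant learners, including learners designed for $f$.

For a probability measure $\nu$ on $G$, write $D(\nu)=\mathrm{KL}(\nu\|\mu)$. Its *entropic doubling* is $D(\nu)-D(\nu*\nu)$, and it is *symmetric* if inversion preserves it. The constants $c,C$ and those implicit in $\lesssim$ are universal.

## 3 A MINIMAX RULE FOR A SINGLE TARGET

### 3.1 CONTEXT VECTORS AS A SCALE OF SYMMETRY BREAKING

Let $G=SO(p)$ with $p\geq2$. For a subspace $W\subset\mathbb R^p$ of dimension $k\le p-1$, let $H_W\cong SO(p-k)$ be its pointwise stabilizer. Its codimension $r(W)=\dim(G/H_W)$ lies between $kp/2$ and $kp$. A predictor is $H_W$-equivariant exactly when it is a jointly equivariant function of the input and an orthonormal basis of $W$. We call these basis vectors the context, and put
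$$\rho_k(f)=\inf_{\dim W=k}\|f-P_{H_W}f\| .$$
Thus $\rho_0$ is the usual departure from equivariance, and $\rho_{p-1}=0$.

### 3.2 THE PRICE OF BREAKING ROTATIONAL SYMMETRY

**Theorem 1 (Instance-wise lower bound).** *For $G=SO(p)$, every $f\in L^2(P;\mathbb R^q)$, every $n\geq1$ and every $\sigma>0$,*
$$\mathfrak R_n(f)\ \ge\ c\min_{0\le k\le p-1}\Big\{\rho_k(f)^2+\frac{\sigma^2kp}{n}\Big\}.$$

So if any equivariant learner has risk $R$ at $f$, then $f$ is within squared error $CR$ of a predictor with at most $CnR/(\sigma^2p)$ context vectors. Theorem 4 shows that the bound is attained up to a logarithm for regular targets.

The number of context vectors is controlled by the error $R$, whatever the signal strength. Counting the information in the sample would give $\|f\|^2$ in place of $R$, which says nothing once $n\|f\|^2/\sigma^2$ exceeds $p^2$. To see what a small risk does imply, put
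$$A_t=\{g:\|U_gf-f\|\le t\}.$$
For $\delta=4\sqrt R$, a testing argument gives $\mu(A_{2\delta})\le e^{C(R/\tau+1)}\mu(A_\delta)$. The measure of $A_\delta$ itself may be arbitrarily small. We therefore need a structure theorem that uses doubling alone.

### 3.3 SMALL DOUBLING FORCES A RESIDUAL SYMMETRY

**Theorem 2 (Freiman theorem for rotations).** *Let $\nu$ be a symmetric probability measure on $SO(p)$ with $D(\nu)<\infty$ and $D(\nu)-D(\nu*\nu)\le\Delta$, where $\Delta\ge1$. Then some subspace $W$ satisfies*
$$p\dim W+\big[D(\nu)-D(\nu*\mu_{H_W})\big]\le C\Delta .$$
*In particular, if $A$ is compact and symmetric, $K\geq2$, and $0<\mu(A^2)\le K\mu(A)$, then some $W$ with $\dim W\le C(\log K)/p$ has $\mu_{H_W}(A^2\cap H_W)\ge K^{-C}$.*

The difficulty is precision. If $\nu$ lives in a very thin tube around $H_W$, then $W$ has to be located to within the thickness of the tube. The proof smooths $\nu$ by the heat flow and removes the smoothing one scale at a time. At each scale it enlarges the current subspace, flattens the entropy that remains, and shrinks the subspace again by merging two conjugate stabilizers. Together these steps contract the quantity in Theorem 2, so the number of scales does not enter the bound.

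## 4 GEOMETRY BEYOND ROTATIONS

### 4.1 FROM ORBIT ENTROPY TO A SUBGROUP

The next result converts entropy into approximate equivariance. It is also the last step in the proof of Theorem 1.

**Theorem 3 (Approximate stabilizers).** *Let $U$ be a continuous orthogonal representation of a compact connected Lie group $G$ on a separable Hilbert space. Suppose $a\sim\nu$, $D(\nu)<\infty$, $\delta>0$, and $\mathbb E\|U_av-\mathbb EU_av\|^2\le\delta^2$. Then some closed connected subgroup $H$ satisfies*
$$\dim(G/H)\le C(D(\nu)+1),\qquad \|v-P_Hv\|\le16\delta .$$
*For $G=SO(p)$, one may take $H=H_W$.*

### 4.2 MATCHING BOUNDS FOR EVERY GROUP

Define
$$\Psi_n(f)=\inf_{H\le G\text{ closed}}\Big\{\|f-P_Hf\|^2+\frac{\sigma^2}{n}\dim(G/H)\Big\}.$$
Fix a bi-invariant Riemannian metric of diameter one on $G$. Let $L$ be the Lipschitz constant of $g\mapsto U_gf$, and set $\lambda=\log(e+L^2\dim G/\tau)$.

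**Theorem 4 (Instance-wise minimax rate).** *For every $G$ and $f$,*
$$\frac1n\sum_{m=0}^{n-1}\mathfrak R_m(f)\ge c\,\Psi_n(f).$$
*If $L<\infty$, then*
$$c\lambda^{-1}\Psi_n(f)\le\mathfrak R_n(f)\le Cb\lambda\,\Psi_n(f).$$
*The upper bound holds with $b=1+B^2/\sigma^2$ if $|f|\le B$. It holds with $b=1$ in the linear model if $n$ is at least twice the input dimension plus two.*

The oracle rule therefore chooses a subgroup, discards the departure from that subgroup, and estimates a point of $G/H$.

## 5 CONCLUSION

The balance between departure and variance governs each target individually, once the symmetry is allowed to weaken to a subgroup. For rotations, the lower bound holds with a universal constant and without assumptions on the target. For other groups, we have removed the logarithm from the lower bound only after averaging over sample sizes. Whether this averaging is needed remains open.

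## A EXTENDED RELATED WORK

**Equivariant learners.** The reduction from one target to its orbit goes back to Ng (2004). Li et al. (2021) use it to obtain a quadratic sample lower bound for a specific task. Abbe & Boix-Adserà (2022) characterize efficient weak learning by noisy gradient descent. Mohammad et al. (2026) optimize the subgroup imposed on a model within a cyclic lattice. Our lower bounds hold for all targets and all equivariant learners.

**Dense sets.** Ellis et al. (2024, Theorem 2.1) prove a spectral gap for symmetric subsets of $SO(p)$ of measure at least $e^{-cp}$. This corresponds to the case $H=G$ of Theorem 3. For tori, Theorem 3 is a form of the lemma of Chang (2002), and our use of information is inspired by its entropic proof (Impagliazzo et al., 2014). Restricting to a subgroup on which a measure is spread is a standard device, used for finite linear groups by Evra et al. (2024).

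**Small doubling.** Breuillard & Green (2010) describe finite approximate subgroups of unitary groups, and de Saxcé (2015) proves a discretized product theorem. Jing & Tran (2023) and Machado (2024; 2025) study minimal measure growth and its stability. Theorem 2 treats every doubling constant and every measure, with bounds uniform in the dimension. Its form is modeled on the entropic theorem of Gowers et al. (2025) for $\mathbb F_2^n$, but its proof is different.

**Fisher information.** Score projection is due to Stam (1959); see Chirikjian (2010) for Lie groups. Combining the defect in Stam's inequality with a Poincaré inequality, as in Lemma 9, follows an idea of Johnson & Barron (2004).

## B EXTENDED BACKGROUND

### B.1 Entropy on a Compact Group

For a measure $\eta$ on a coset $xH$, put $D_H(\eta)=\mathrm{KL}(x^{-1}\eta\|\mu_H)$. This functional is convex, and convolution within $H$ cannot increase it. For a closed subgroup $H'\le H$, disintegrate $\eta$ into measures $\eta_x$ on left cosets of $H'$. The chain rule reads
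$$D_H(\eta)=D_H(\eta*\mu_{H'})+\mathbb E_xD_{H'}(\eta_x).\tag{1}$$

We write $D(a)$ for the value of $D$ at the law of $a$. For independent $a,b,z$ with finite $D$, the Kaimanovich–Vershik and Ruzsa inequalities state
$$D(ab)-D(abz)\le D(b)-D(bz),\qquad D(az)+D(z^{-1}b)\le D(ab)+D(z).\tag{2}$$
The first is $I(z;abz)\le I(z;bz)$. In the second, the left side is at most the divergence of the pair $(az,z^{-1}b)$ from $\mu\otimes\mu$. This equals the divergence of $(ab,z^{-1}b)$, which is at most $D(ab)+D(z)$ by the chain rule and convexity.

### B.2 Heat Flow

Fix a bi-invariant metric. Let $B_t$ be Brownian motion from the identity, generated by half the Laplacian. Its law is symmetric and invariant under conjugation. Let $\nu_t$ be the law of $B_ta$ for independent $a\sim\nu$, and let $p_t$ be its smooth positive density. Define the score and Fisher information by
$$\langle S_t(y),X\rangle=\tfrac{d}{ds}\log p_t(e^{sX}y)\big|_{s=0},\qquad \mathbf J_t=\mathbb E_{\nu_t}S_tS_t^\top,\qquad J(\nu_t)=\operatorname{tr}\mathbf J_t .$$
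The score has mean zero. If $y\sim\nu_t$ and $z$ is independent of $y$, differentiation under the integral shows that the scores of $yz$ and $zy$ are
$$\mathbb E[S_t(y)\mid yz]\quad\text{and}\quad\mathbb E[\operatorname{Ad}_zS_t(y)\mid zy].\tag{3}$$
In particular, $J(\nu_t)$ is nonincreasing. De Bruijn's identity gives $\frac d{dt}D(\nu_t)=-\frac12J(\nu_t)$ and $D(\nu)=\frac12\int_0^\infty J(\nu_t)\,dt$.

The Ricci curvature is nonnegative. The local Poincaré, reverse Poincaré and log-Harnack inequalities (Bakry et al., 2014, Chapters 4–5) therefore give, for fixed $a$ and smooth $\varphi$,
$$\operatorname{Var}\varphi(B_ta)\le t\,\mathbb E|\nabla\varphi(B_ta)|^2,\qquad t\mathbf J_t\preceq I,\qquad D(\nu_t)\le\frac{\operatorname{diam}(G)^2}{2t}.\tag{4}$$

**Lemma 5 (Doubling controls every scale).** *Let $D(\nu)<\infty$. The function $\Delta_t=D(\nu_t)-D(\nu_t*\nu_t)$ is nonincreasing on $[0,\infty)$, and $D(\nu_t)-D(\nu_{2t})\le\Delta_t$.*

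*Proof.* Let $y_1,y_2$ be independent with law $\nu_t$. By (3), the score of $y_1y_2$ is the conditional expectation of $\frac12S_t(y_1)+\frac12\operatorname{Ad}_{y_1}S_t(y_2)$. The two summands are orthogonal, so $J(\nu_t*\nu_t)\le J(\nu_t)/2$. Since $\nu_t*\nu_t=(\nu*\nu)_{2t}$, we obtain $\Delta_t'=-J(\nu_t)/2+J(\nu_t*\nu_t)\le0$. The second claim follows from $\nu_t*\nu_t=\nu*\nu_{2t}$. □

### B.3 Classical Groups

For $m\ge10$, the groups $SO(m)$, $SU(m)$ and $Sp(m)$ have Ricci curvature at least $cm$ in the Frobenius metric (Meckes, 2019, Chapter 5). The Bakry–Émery criterion and Otto & Villani (2000) give
$$D(\nu_t)\le e^{-cmt}D(\nu),\qquad \mathcal W_2(\nu,\mu)^2\le CD(\nu)/m,\tag{5}$$
where $\mathcal W_2$ is the quadratic transport distance. The same holds, with adjusted constants, for any finite list of compact simple matrix groups.

For $m\ge7j$ and $j\geq1$, a $j\times j$ corner $T$ of a Haar element of $SO(m)$ has density $e^{-\gamma_mV(T)}/Z(\gamma_m)$ (Eaton, 1989, Chapter 7). Here $\gamma_m=(m-2j-1)/2\ge m/4$, and $V(T)=-\log\det(I-T^\top T)$ on $\{\|T\|_{\rm op}<1\}$, with $V=\infty$ elsewhere.

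Since $V(T/2)\le V(T)/2$, rescaling gives $Z(\gamma/2)\le2^{j^2}Z(\gamma)$. Apply the variational formula for relative entropy to $\gamma_mV/2$. The corner of a matrix with any law $\eta$ then satisfies
$$\mathbb E\|T\|_F^2\le\mathbb EV(T)\le8(D(\eta)+j^2)/m.\tag{6}$$

## C PROOFS FOR THE STRUCTURAL RESULTS

### C.1 Spread Measures

We work in two settings. In the *general setting*, all closed connected subgroups are admissible. In the *rotation setting*, only the groups $H_W$ are admissible. A measure $\eta$ on a coset of $H$ is *spread* if
$$D_H(\eta*\mu_{H'})\le\kappa\dim(H/H')\quad\text{for every admissible }H'\le H.$$
The universal constant $\kappa$ is fixed after Lemma 7. Spreadness gives $D_H(\eta)\le\kappa\dim H$. For measures on $H$, it is preserved by convolution on the left.

**Lemma 6 (Conditioning).** *Let $\eta$ be a measure on an admissible group $K$ with $D_0=D_K(\eta)<\infty$. Let $N\ge0$ be a functional that is concave under mixtures, and suppose $N(\eta)\le b$ with $b>0$. Then there is a spread measure $\eta'$ on a coset of an admissible $H\le K$ such that*
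$$\kappa\dim(K/H)+D_H(\eta')\le2D_0,\qquad N(\eta')\le2b.$$

*Proof.* If $D_0=0$, take $\eta'=\eta$. Otherwise, consider the potential $\kappa\dim(K/H)+D_H(\eta')+D_0N(\eta')/b$. It is at most $2D_0$ at $(K,\eta)$. If some $H'$ violates spreadness, condition on a coset of $H'$. By (1) and concavity, the potential decreases on average, so it decreases for some coset. Each step lowers $\dim H$, so the process stops. □

**Lemma 7 (Adjoint coupling).** *Let $\nu$ be spread on $K$, where $K=SO(m)$ with $m\ge20$ in the rotation setting. For every $\operatorname{Ad}$-invariant Euclidean seminorm and every $X$ in the Lie algebra, some coupling of $a\sim\nu$ and $g\sim\mu_K$ satisfies*
$$\mathbb E\|\operatorname{Ad}_aX-\operatorname{Ad}_gX\|^2\le C_0\kappa\|X\|^2,$$
*where $C_0$ is universal and independent of $\kappa$.*

*Proof.* In the general setting, push $\nu$ to $\operatorname{Ad}(K)$ and lift it uniformly to a finite cover $\prod_iK_i$. Both operations preserve spreadness. We choose each $K_i$ to be a classical group of size $m_i\ge20$, or one of finitely many simple matrix groups of bounded size $m_i$. In the rotation setting there is a single factor. The central part of $X$ can be dropped, and then $\|X\|^2=\sum_iw_i\|X_i\|_F^2$ with $w_i\ge0$.

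*Levels.* In a factor of size $m\ge20$, order an orthonormal eigenbasis of $X_i^*X_i$ by decreasing eigenvalue. Cut the basis after positions $1,2,4,\dots$ not exceeding $m/2$, obtaining blocks $l=0,1,\dots$. Let $K_{i,l}$ be the pointwise stabilizer of blocks $0,\dots,l$, and put $K_{i,-1}=K_i$. A factor from the finite list gets a single block.

Let $x_{i,l}$ be the largest eigenvalue in block $l$, with $x_{i,l}=0$ after the last block. Put
$$b_{i,l}=\sum_{s\ge0}2^{s/2}x_{i,l+s}.$$
This sequence is nonincreasing in $l$. Moreover,
$$\dim(K_{i,l-1}/K_{i,l})\lesssim m_i2^l,\qquad \sum_l2^lb_{i,l}\lesssim\sum_l2^lx_{i,l}\lesssim\|X_i\|_F^2.\tag{7}$$

*The coupling.* List the pairs $(i,l)$ in decreasing order of $u_{i,l}=w_ib_{i,l}/m_i$, breaking ties by increasing $l$. Replacing $K_{i,l-1}$ by $K_{i,l}$ in this order gives a chain of product subgroups $H_0\supset H_1\supset\dots$ ending at the trivial group. If step $s$ treats $(i,l)$, put
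$$D_{i,l}=D(\nu*\mu_{H_s})-D(\nu*\mu_{H_{s-1}}).$$
By (1), this is the average divergence of $\nu*\mu_{H_s}$ along cosets of $K_{i,l-1}$, a group of size at least $m_i/2$. Applying (5) in each coset couples $g_s\sim\nu*\mu_{H_s}$ with $g_{s-1}\sim\nu*\mu_{H_{s-1}}$ so that
$$g_{s-1}\in g_sK_{i,l-1},\qquad\mathbb E\|g_s-g_{s-1}\|_F^2\lesssim D_{i,l}/m_i .$$
Glue these couplings. Let $g=g_0$, and let $a$ be the last element of the chain.

*Its cost.* Let $\Pi_{i,l}$ project onto block $l$. Steps at levels above $l$ do not change the image of this block. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\|(a_i-g_i)\Pi_{i,l}\|_F^2\lesssim\sum_{l'\le l}2^{(l-l')/2}D_{i,l'}/m_i,$$
where $a_i,g_i$ denote the components in $K_i$. Also $\|a_iX_ia_i^*-g_iX_ig_i^*\|_F\le2\|(a_i-g_i)X_i\|_F$. The total cost is therefore at most $C\sum u_{i,l}D_{i,l}$.

By spreadness, the partial sums of the $D_{i,l}$ are at most $\kappa$ times those of the dimension drops. The weights $u_{i,l}$ are nonincreasing along the list. Summation by parts and (7) bound the cost by $C\kappa\sum_iw_i\|X_i\|_F^2$. □

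Fix $\kappa$ so that $\sqrt{2\kappa}+\sqrt{C_0\kappa}\le1/2$. We use Lemma 7 in the following form. For operators $0\preceq M\preceq I$ and $Q\succeq0$ on the Lie algebra, put $\Gamma(g)=\operatorname{tr}(M\operatorname{Ad}_gQ\operatorname{Ad}_g^\top)$. Apply the lemma to each eigenvector of $Q$ and use Minkowski's inequality. This gives
$$(\mathbb E_\nu\Gamma)^{1/2}\le(\mathbb E_{\mu_K}\Gamma)^{1/2}+(C_0\kappa\operatorname{tr}Q)^{1/2}.\tag{8}$$

### C.2 A Uniform Spectral Gap

**Lemma 8 (Spectral gap).** *Under the assumptions of Lemma 7, every nontrivial irreducible orthogonal representation $\pi$ satisfies $\|\mathbb E_\nu\pi(a)\|_{\rm op}\le1-1/128$.*

*Proof.* We identify group and Lie algebra elements with their images under $\pi$. Let $d=\dim\pi(K)$. By spreadness, the law of $a$ on $\pi(K)$ has divergence at most $\kappa d$. (In the rotation setting, $d=\dim K$.) Use the norm $\|X\|^2=\operatorname{tr}(X^\top X)/\dim\pi$, with orthonormal basis $X_1,\dots,X_d$. Schur's lemma gives $\sum_iX_i^\top X_i=dI$.

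Let $Z$ be a standard Gaussian element of this Lie algebra, independent of $a$. For a unit vector $u$, we have $\mathbb E\|Zu\|^2=d$ and
$$\mathbb E\|Z^2u\|^2=\sum_{i,j}\big(\langle X_i^2u,X_j^2u\rangle+\|X_iX_ju\|^2+\langle X_iX_ju,X_jX_iu\rangle\big)\le3d^2 .$$

Suppose the lemma fails, and put $\varepsilon=1/8$. Then there are unit vectors $u,v$ with $\mathbb E\|av-u\|^2\le\varepsilon^2$. Set $\theta^2=\varepsilon/d$, $Y=e^{\theta Z}a$, and $\bar Z=\mathbb E[Z\mid Y]$. We have
$$Yv-u-\theta Zu=e^{\theta Z}(av-u)+(e^{\theta Z}-I-\theta Z)u .$$
The right side has $L^2$ norm at most $\varepsilon+\sqrt3\,\theta^2d/2\le2\varepsilon$. Conditional expectation is the best predictor from $Y$, so $\mathbb E\|(Z-\bar Z)u\|^2\le4\varepsilon^2/\theta^2=d/2$.

Consider the deterministic seminorm $s(w)=(\mathbb E\|\bar Zw\|^2)^{1/2}$. It satisfies $s(w)\le\sqrt d\,\|w\|$, and we have just shown that $s(u)\ge\sqrt{d/2}$.

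A law with mean $z$ has divergence at least $\|z\|^2/2$ from the standard Gaussian. Moreover, given $Z$, the law of $Y$ is a translate of the law of $a$. Hence
$$\mathbb E\|\bar Z\|^2\le2I(Z;Y)\le2\kappa d .$$
Let $M$ be the covariance operator of $\bar Z$, and let $Q$ represent the form $X\mapsto\|Xv\|^2$. Then $M\preceq I$, $\operatorname{tr}Q=d$, and $\Gamma(g)=s(gv)^2$. By Schur's lemma, $\mathbb E_{\mu_K}\Gamma=\mathbb E\|\bar Z\|^2$. Now (8) gives
$$s(u)\le(\mathbb E_\nu\Gamma)^{1/2}+\varepsilon\sqrt d\le\tfrac58\sqrt d<\sqrt{d/2},$$
a contradiction. □

*Proof of Theorem 3.* Apply Lemma 6 with $N(\eta)$ equal to the variance of $U_av$ under $\eta$. After a left translation, we obtain a spread measure $\eta$ on $H$ with variance at most $2\delta^2$, and $\dim(G/H)\le2D(\nu)/\kappa$. In the rotation setting, if $H\cong SO(m)$ with $m<20$, use the trivial subgroup instead. This adds a bounded amount to the codimension.

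Otherwise, put $v'=v-P_Hv$. This vector lies in a Hilbert sum of nontrivial irreducible representations of $H$. Lemma 8 gives
$$2\delta^2\ge\|v'\|^2-\|\mathbb E_\eta U_av'\|^2\ge\|v'\|^2/128. \qquad\square$$

### C.3 Entropy Flattening

A spectral gap removes only a bounded amount of entropy per convolution. Theorem 2 requires removing a fixed fraction.

**Lemma 9 (Flattening).** *If $\nu$ is spread on $SO(m)$ with $m\ge20$, then $D(\nu*\nu)\le\frac{43}{44}D(\nu)$.*

*Proof.* Fix $t>0$, and write $S=S_t$, $\mathbf J=\mathbf J_t$, and $J=\operatorname{tr}\mathbf J$. Let $F_t$ and $\mathbf K_t$ be the score and Fisher matrix of $(\nu*\nu)_t$. Define the nonnegative defects
$$e_1=J/2-\operatorname{tr}\mathbf K_{2t},\qquad e_2=J-\operatorname{tr}\mathbf K_t .$$
Take $B=B_t$ and an independent $a\sim\nu$. The Efron–Stein inequality, summed over coordinates, gives
$$J\le\mathbb E\operatorname{Var}(S(Ba)\mid a)+\mathbb E\operatorname{Var}(S(Ba)\mid B).\tag{9}$$

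*The first term.* For independent $y_1,y_2\sim\nu_t$, write
$$F_{2t}(y_1y_2)=\tfrac12S(y_1)+\tfrac12\operatorname{Ad}_{y_1}S(y_2)+\mathcal E .$$
The proof of Lemma 5 shows that $\mathbb E\|\mathcal E\|^2=e_1$. The function $\varphi(y)=\mathbb EF_{2t}(yy_2)$ is thus within $\sqrt{e_1}$ of $S/2$ in $L^2(\nu_t)$. Moving the derivative onto the density of $y_2$ gives
$$\tfrac d{ds}\varphi(y_1e^{sX})\big|_{s=0}=-\tfrac12\operatorname{Ad}_{y_1}\mathbf JX-\mathbb E[\mathcal E\langle S(y_2),X\rangle\mid y_1].$$
Since $\mathbf J\preceq I/t$, the last linear map has expected squared Frobenius norm at most $e_1/t$. Apply the Poincaré inequality in (4) to $\varphi$. This yields
$$\mathbb E\operatorname{Var}(S(Ba)\mid a)\le\big(\sqrt t\,\|\mathbf J\|_F+4\sqrt{e_1}\big)^2\le2t\|\mathbf J\|_F^2+32e_1.\tag{10}$$

*The second term.* Let $a_1,a_2\sim\nu$ and $B$ be independent, and put $B'=a_1^{-1}Ba_1$. Then $B',a_1,a_2$ are independent, $B'$ has the law of $B$, and $Ba_1a_2=a_1B'a_2$. By (3), the score $F_t(Ba_1a_2)$ is a conditional expectation both of $S(a_1B')$ and of $\operatorname{Ad}_{a_1}S(B'a_2)$. Each is at $L^2$ distance $\sqrt{e_2}$ from it. So $S(B'a_2)$ is within $2\sqrt{e_2}$ of a function of $(B',a_1)$, and
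$$\mathbb E\operatorname{Var}(S(Ba)\mid B)\le4e_2.\tag{11}$$

*Spreadness.* The same two representations give $\mathbf K_t\preceq\mathbf J$ and $\mathbf K_t\preceq\mathbb E\operatorname{Ad}_a\mathbf J\operatorname{Ad}_a^\top$. Apply (8) with $M=t\mathbf J$ and $Q=\mathbf J$. Fisher information is nonincreasing in time, so $\operatorname{tr}M\le2D(\nu)\le2\kappa\dim SO(m)$. The adjoint representation is irreducible, so the Haar mean of $\Gamma$ is at most $2\kappa J$. Therefore
$$t\|\mathbf J\|_F^2=\operatorname{tr}(M\mathbf J)\le\operatorname{tr}(M\mathbf K_t)+e_2\le J/4+e_2.\tag{12}$$

Combining (9)–(12) gives $J/2\le32e_1+6e_2$ for every $t$. Put $\Delta=D(\nu)-D(\nu*\nu)$. By de Bruijn's identity, $J/2$, $e_1$ and $e_2$ integrate over $t>0$ to $D(\nu)$, $\Delta$ and $2\Delta$. Hence $D(\nu)\le44\Delta$. □

### C.4 Merging Two Stabilizers

**Lemma 10 (Merging).** *Let $E,E'\subset\mathbb R^m$ have dimension $j\le m/8$ and principal cosines $c_i\le1/2$. Let $\alpha,\beta$ be measures on their pointwise stabilizers $H,H'\le SO(m)$. Then*
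$$D_{SO(m)}(\alpha*\beta*\alpha)\le2D_H(\alpha)+2D_{H'}(\beta)+j^2+2m\sum_ic_i^2 .$$

*Proof.* Assume that $j\ge1$ and that the right side is finite, since the other cases are immediate. Let $F,F'$ be the frames of principal vectors, and put $\mathsf C=\operatorname{diag}(c_i)$ and $\mathsf S=(I-\mathsf C^2)^{1/2}$. Then $F=F'\mathsf C+F''\mathsf S$ for an orthonormal frame $F''$ perpendicular to $E'$.

The block $M(g)=F^\top gF$ is a complete invariant of the double coset $HgH$. Indeed, it determines the component of $gF$ in $E$ and the Gram matrix of the component in $E^\perp$, and $H$ acts transitively on $j$-tuples in $E^\perp$ with a given Gram matrix.

For fixed $z$, data processing shows that $\alpha*\delta_z*\alpha$ has divergence at most $2D_H(\alpha)$ from the uniform law on $HzH$. By the chain rule and convexity, it remains to bound the divergence of $M=M(z)$, with $z\sim\beta$, from its Haar law.

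We have $M=\mathsf C^2+\mathsf ST\mathsf S$, where $T=F''^\top zF''$ is a corner of an element of $SO(m-j)$. Thus $M$ is the compression of $\operatorname{diag}(I,T)$ by the isometry $\binom{\mathsf C}{\mathsf S}$. It follows that
$$I-M^\top M\succeq\mathsf S(I-T^\top T)\mathsf S .$$
Put $\zeta=-\sum_i\log(1-c_i^2)\le2\sum_ic_i^2$. Then $V(M)\le V(T)+\zeta$, and the map $T\mapsto M$ has Jacobian $e^{-j\zeta}$.

The divergence of $T$ from its Haar law is at most $D_{H'}(\beta)$. Also $Z(\gamma_m)\le Z(\gamma_{m-j})$ and $\gamma_m-\gamma_{m-j}=j/2$. Changing variables in the two corner densities bounds the divergence of $M$ by
$$D_{H'}(\beta)+(j+\gamma_m)\zeta+\tfrac j2\,\mathbb EV(T).$$
By (6) in $SO(m-j)$, the last term is at most $D_{H'}(\beta)+j^2$. Finally, $j+\gamma_m\le m$. □

### C.5 Induction on Scales

*Proof of Theorem 2.* Assume $p\ge40$, since otherwise the trivial subgroup suffices. Use the Frobenius metric, and define
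$$\Phi(t)=\inf_W\{r(W)+D(\nu_t)-D(\nu_t*\mu_{H_W})\}.$$
Smoothing decreases $D(\nu_t*\mu_{H_W})$. Together with Lemma 5, this gives
$$\Phi(t/2)\le\Phi(t)+\Delta,\qquad\Phi(0)\le\Phi(t)+D(\nu)-D(\nu_t).\tag{13}$$
We claim that there are universal $\varepsilon,C_1>0$ such that, for all $t>0$,
$$\Phi(t)<F\le\varepsilon p^2\quad\Longrightarrow\quad\Phi(t)\le F/2+C_1\Delta.\tag{14}$$

*Step 1: a cost for measures.* Fix $t$ and put $\omega=\nu_t$. For any probability measure $\eta$ on $G$, define
$$N(\eta)=D(\omega)-D(\omega*\eta*\omega).$$
This functional is nonnegative and concave. Since $\omega$ is symmetric, it is unchanged when $\eta$ is replaced by its inverse $\check\eta$. By (2) and Lemma 5,
$$N(\eta*\eta')\le N(\eta)+N(\eta'),\qquad N(\omega)\le2\Delta .$$
We need two further properties.

(a) If $\eta$ lives on $H$, then $D(\omega)-D(\omega*\mu_H)\le N(\eta)+D_H(\eta)$. Indeed, $D(\omega*\eta)\ge D(\omega)-N(\eta)$. On each coset of $H$, the measure $\omega*\eta$ is a mixture of translates of $\eta$. So (1) gives $D(\omega*\eta)\le D(\omega*\mu_H)+D_H(\eta)$.

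(b) Let $\eta$ live on $H$ with finite divergence, and let $H'\le H$. Then some $\eta'$ on $H'$ satisfies
$$N(\eta')\le6N(\eta),\qquad D_{H'}(\eta')\le3\,[D_H(\eta)-D_H(\eta*\mu_{H'})].$$
To see this, use Markov's inequality to select a coset where both $N(\eta_x)$ and $D_{H'}(\eta_x)$ are at most three times their means. Then take $\eta'=\check\eta_x*\eta_x$.

*Step 2: enlarge and flatten.* Take $W$ witnessing $\Phi(t)<F$. Property (b), applied to $\omega$, gives a measure on $H_W$ with cost at most $12\Delta$ and divergence at most $3F$. Apply Lemma 6 to it, and replace the resulting $\eta'$ by $\check\eta'*\eta'$. We obtain a subspace $W_1\supset W$ of dimension $k$ and a spread measure $\eta_1$ on $H_{W_1}$, with
$$k\lesssim F/p,\qquad N(\eta_1)\le48\Delta,\qquad D_{H_{W_1}}(\eta_1)\le6F .$$
For small $\varepsilon$, we have $k\le p/10$. Let $\eta_2$ be the $2^s$-fold convolution of $\eta_1$, where $s$ is chosen below. All convolution powers of $\eta_1$ are spread, so Lemma 9 gives
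$$N(\eta_2)\lesssim2^s\Delta,\qquad D_{H_{W_1}}(\eta_2)\lesssim(43/44)^sF.\tag{15}$$
Here and below, implicit constants are independent of $s$ and $\varepsilon$.

*Step 3: find a nearly orthogonal conjugate.* Lemma 5 and (5) give
$$(1-e^{-c})D(\nu_{1/p})\le D(\nu_{1/p})-D(\nu_{2/p})\le\Delta .$$
Let $a\sim\omega$, and let $\Pi$ project onto $W_1$. Then $B_{1/p}a$ has divergence $O(\Delta)$. Also $\mathbb EB_{1/p}=e^{-(p-1)/(4p)}I$. Jensen's inequality and (6) give $p\,\mathbb E\|\Pi a\Pi\|_F^2\lesssim\Delta+k^2$. By concavity, $\mathbb EN(\delta_a)\le2\Delta$. We can therefore fix $a$ with
$$N(\delta_a)\le6\Delta,\qquad p\sum_ic_i^2\lesssim\Delta+k^2,\tag{16}$$
where the $c_i$ are the principal cosines between $W_1$ and $aW_1$.

*Step 4: shrink.* Let $e_i,e_i'$ be the corresponding principal vectors. Let $W_2$ be spanned by all $e_i$ and $e_i'$ with $c_i>1/2$. By (16),
$$r(W_2)\le8p\sum_ic_i^2\lesssim\Delta+k^2 .$$
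The remaining $e_i$ span a subspace $E$, and the remaining $e_i'$ span $E'$. Both lie in $W_2^\perp$, which has dimension at least $p-2k\ge8k$. Moreover,
$$H_{W_2\oplus E}\le H_{W_1},\qquad H_{W_2\oplus E'}\le aH_{W_1}a^{-1}.$$
Apply (b) to $\eta_2$ and to $\delta_a*\eta_2*\delta_{a^{-1}}$. This gives measures $\alpha,\beta$ on these two subgroups that satisfy the bounds (15). Apply Lemma 10 inside $H_{W_2}$, and then apply (a) to $\alpha*\beta*\alpha$. The result is
$$\Phi(t)\lesssim(43/44)^sF+2^s\Delta+k^2 .$$
Since $k^2\lesssim F^2/p^2\le\varepsilon F$, a large universal $s$ and a small universal $\varepsilon$ give (14).

*Step 5: remove the smoothing.* Put $F_0=(2C_1+2)\Delta$. If $F_0+2\Delta>\varepsilon p^2$, the trivial subgroup proves the theorem. Otherwise, (13) and (14), with $F=F_0+2\Delta$, show that $\Phi(t)\le F_0$ implies $\Phi(t/2)\le F_0$. For large $t$, we have $\Phi(t)\le D(\nu_t)\le F_0$. Halving $t$ repeatedly and using the second part of (13) gives $\Phi(0)\le F_0$.

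For the statement about sets, take $\nu$ uniform on $A$. Its doubling is at most $\log K$. By (1), some conditional measure on $A\cap xH_W$, with $x\in A$, has divergence $O(\log K)$. Hence $x^{-1}A\cap H_W$, which is contained in $A^2\cap H_W$, has measure at least $K^{-C}$ in $H_W$. □

## D PROOFS FOR THE MINIMAX BOUNDS

### D.1 Local Testing

Write $\ell(g)=\|U_gf-f\|$ and $h(t)=-\log\mu(A_t)$. The function $\ell$ is continuous, symmetric and subadditive. Fix $R>\mathfrak R_n(f)$, put $\delta=4\sqrt R$, and let $\nu$ be uniform on $A_\delta$. Then $D(\nu)=h(\delta)<\infty$.

**Lemma 11 (Testing).** *For every $t>0$,*
$$h(\delta)-h(t)\le\frac{2t^2}{3\tau}+1.$$
*Moreover, $16R\ge\min\{\|f-P_Gf\|^2,\tau\}$.*

*Proof.* The samples generated by $f_1$ and $f_2$ have KL divergence $\|f_1-f_2\|^2/(2\tau)$. Draw $g$ uniformly from $A_t$ and generate the sample from $U_gf$. The mutual information $I$ between $g$ and the sample is at most $t^2/(2\tau)$.

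Some estimator satisfies $\|\hat f-U_gf\|\le\delta/2$ with probability at least $3/4$. For fixed $\hat f$, the set of such $g$ lies in a left translate of $A_\delta$, so its prior mass is at most $e^{h(t)-h(\delta)}$. Fano's inequality gives
$$\tfrac34(h(\delta)-h(t))\le I+\log2,\tag{17}$$
which proves the first claim.

For the second claim, note that $\max\ell\ge\|f-P_Gf\|$. Since $G$ is connected, some $g$ has $\ell(g)^2=\min\{\|f-P_Gf\|^2,\tau\}$. The samples from $f$ and $U_gf$ are then within total variation $1/2$. Le Cam's two-point bound gives $R\ge\ell(g)^2/16$. □

By the second claim, each lower bound only has to be proved with $R+\tau$ in place of $R$. Either $\tau\le16R$, or the choice $H=G$ already has value at most $16R$.

### D.2 Lower Bound for Rotations

*Proof of Theorem 1.* The measure $\nu*\nu$ is supported on $A_{2\delta}$, so $D(\nu*\nu)\ge h(2\delta)$. By Lemma 11, the doubling of $\nu$ is at most $\Delta=43R/\tau+1$.

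Theorem 2 and (1) provide a subspace $W$ with $r(W)\lesssim\Delta$ and a measure on some $A_\delta\cap xH_W$ with divergence $O(\Delta)$. Translate this measure to $H_W$. Under it, $U_af$ has variance at most $\delta^2$. Theorem 3, applied in $H_W$, gives $W'\supset W$ with $r(W')\lesssim\Delta$ and $\|f-P_{H_{W'}}f\|\le16\delta$. For $k=\dim W'$, we obtain
$$\rho_k(f)^2+\tau kp\lesssim R+\tau .$$
Remove $\tau$ as in Section D.1 and let $R$ decrease to $\mathfrak R_n(f)$. □

### D.3 General Groups

*Averaged lower bound in Theorem 4.* Let $R$ exceed the average in the statement. Then $R>\mathfrak R_n(f)$, because the risks are nonincreasing in the sample size. Draw $g$ from Haar measure. Compare the conditional law of each response with a Gaussian centered at a nearly optimal prediction from the earlier pairs. The chain rule gives $I\le nR/(2\sigma^2)$. Inequality (17), with $A_t=G$, gives $h(\delta)\lesssim R/\tau+1$. Theorem 3 then gives $\Psi_n(f)\lesssim R+\tau$. □

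*Pointwise lower bound in Theorem 4.* By Lemma 11,
$$\int e^{-\ell^2/\tau}d\mu=\int_0^\infty\mu(A_{\sqrt{s\tau}})e^{-s}ds\le3e^{1-h(\delta)} .$$
The variational formula gives $D(\eta)\ge h(\delta)-3-\mathbb E_\eta\ell^2/\tau$ for every $\eta$.

Let $\Omega$ be the Casimir operator of $U$. Then
$$\mathbb E\ell(B_t)^2=2\langle f,(I-e^{-t\Omega/2})f\rangle\le tL^2\dim G .$$
Put $t_0=\min\{1,\tau/(L^2\dim G)\}$. Under $\nu_{t_0}*\nu_{t_0}$, we have $\mathbb E\ell^2\le8\delta^2+4\tau$. With $\Delta'=8\delta^2/\tau+7$, it follows that
$$h(\delta)-\Delta'\le D(\nu_{t_0}*\nu_{t_0})\le D(\nu_{t_0})\le h(\delta).$$
Lemma 5 gives $D(\nu_t)-D(\nu_{2t})\le\Delta'$ for all $t\ge t_0$. Sum over dyadic times until $t\ge1$, where $D(\nu_t)\le1/2$ by (4). This yields $h(\delta)\lesssim\lambda\Delta'$. Theorem 3 gives $\Psi_n(f)\lesssim\lambda(R+\tau)$. □

*Upper bound in Theorem 4.* Fix $H$, and put $r=\dim(G/H)$ and $\rho=\|f-P_Hf\|$. If $r=0$, output $P_Gf$. Otherwise, note that the map $gH\mapsto U_gP_Hf$ is $L$-Lipschitz. The quotient $G/H$ has nonnegative curvature and diameter at most one. By Bishop–Gromov comparison, it has an $\epsilon$-net of size at most $(2/\epsilon)^r$ for $\epsilon\le1$. Take $\epsilon=\min\{1,\sqrt\tau/L\}$. This gives a set $\mathcal N$ of predictors with $\log|\mathcal N|\lesssim r\lambda$, such that every $f_\star$ in the orbit is within $\rho+\sqrt\tau$ of some $u_0\in\mathcal N$.

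If $|f|\le B$, use least squares over $\mathcal N$. Put $Z_u=|y-u(x)|^2-|y-f_\star(x)|^2$ and $\theta=1/(4\sigma^2+4B^2)$. Integrating the noise and using $e^{-s/2}\le1-s/3$ on $[0,1]$ gives
$$\mathbb Ee^{-\theta Z_u}\le\mathbb Ee^{-\theta|u(x)-f_\star(x)|^2/2}\le e^{-\theta\|u-f_\star\|^2/3}.$$
Let $\bar Z_u$ be the sample mean of $Z_u$. Jensen's inequality gives
$$\mathbb E\max_u\big(\|u-f_\star\|^2/3-\bar Z_u\big)\le\frac{\log|\mathcal N|}{n\theta}.$$
The least squares choice $\hat u$ has $\bar Z_{\hat u}\le\bar Z_{u_0}$. Its risk is therefore at most $3\|u_0-f_\star\|^2+12b\tau\log|\mathcal N|$.

In the linear model, take the point $\hat u\in\mathcal N$ nearest to the ordinary least squares estimate $f_\star+\Xi$. Comparing it with $u_0$ gives
$$\|\hat u-u_0\|\le2\|f_\star-u_0\|+2\max_{u\ne u_0}\frac{|\langle\Xi,u-u_0\rangle|}{\|u-u_0\|}.$$
Given the design $X$, the error $\Xi$ is Gaussian with covariance at most $\sigma^2\|(XX^\top)^{-1}\|_{\rm op}I$. At the stated sample sizes, $\mathbb E\|(XX^\top)^{-1}\|_{\rm op}\lesssim1/n$ (Halko et al., 2011, Appendix A). The Gaussian maximal inequality gives risk $O(\rho^2+\tau r\lambda)$. In both cases, optimizing over $H$ completes the proof. □

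## E BOUNDARY CONDITIONS

**The logarithm in the upper bound.** It cannot be removed. Let $SO(2)$ act on $\mathbb R^{2M}$ with frequencies $1,\dots,M$. Take a scalar linear target with squared norm $\frac14\tau\log M$, divided equally among the frequencies. Its rotations by multiples of $2\pi/M$ are pairwise orthogonal. For large $M$, Fano's inequality gives risk at least $c\tau\log M$, while $\Psi_n\le\tau$ and $\lambda\asymp\log M$.

**Oracle status.** The upper bound uses knowledge of the orbit, as the definition of $\mathfrak R_n(f)$ permits. It measures the cost of locating the broken symmetry. It excludes the cost of learning an unknown shape, and we make no claim about computation.

**Scope.** The input distribution must be invariant. Finite groups are not treated, since dimension does not measure their cost. Theorems 1 and 2 are proved for $SO(p)$ only. Theorems 3 and 4 hold for every compact connected Lie group, with constants independent of the group and the representation.
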